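# Square Gaussian Games with a Fixed Number of Players Are Solvable in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Introduction

The equilibria of a finite noncooperative game are the solutions of a complementarity problem, which is linear for two players and nonlinear for more. Meister [12] regards the payoffs as parameters of this problem. He joins two nondegenerate problems by a homotopy, called a bridge, and for games his parity argument shows that some path of solutions leads from one end to the other. This leaves open how much work is needed to find a solution. In the worst case the known answers are negative. Lemke–Howson paths [9] can be exponentially long [14], and finding the end of several standard homotopy paths is PSPACE-complete [8]. Bimatrix games are PPAD-complete, and small random perturbations do not remove the difficulty unless PPAD ⊂ RP [5]. It remains to ask for the average work.

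McLennan and Berg [11] studied the expected number of equilibria of random bimatrix games. Bárány, Vempala, and Vetta [2] proved that a bimatrix game with independent Gaussian or uniform payoffs has, with probability tending to 1, an equilibrium with supports of size two. A search through the supports in order of size is therefore fast for most games. This does not bound its expected cost, because an exceptional game may take exponential time. Collevecchio, Lugosi, Vetta, and Zhang [6] obtained expected polynomial time for random win–lose games, for nearly all values of the winning probability. To our knowledge the question has remained open for Gaussian payoffs, even for two players.

We answer it for games with a fixed number $N\ge2$ of players, $n$ strategies for each player, and independent standard normal payoffs. A deterministic algorithm finds an exact equilibrium with an expected number of $O(n^{N+9})$ arithmetic operations and comparisons, and every fixed moment of its cost is polynomial as well. For $N=2$ the algorithm is the search just described. The main point in that case is that an equilibrium with supports of size $O(\log n/\log\log n)$ exists with probability at least $1-\exp(-cn\log\log n)$. The exceptional games are thus rare enough to pay for an exhaustive search.

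The proof is parametric. We show that a typical bimatrix game has so many equilibria of small support, and that these are so evenly spread, that along *every* segment of length $c\sqrt{n\log\log n}$ starting at the game one of them continues without a pivot. The exceptional games are then far from the typical ones, and Gaussian concentration bounds their measure. A simpler version of the argument suffices for $N\ge 3$. The description of equilibria by facets of random polytopes, and the use of second moments for them, come from [2]. The combination of many disjoint configurations with a concentration inequality goes back to Bollobás [4].

## 1. Games, Frames, and Notations

Fix $N\ge2$. A *game* is a vector $u=(u_1,\dots,u_N)$ of payoff functions $u_l\colon\{1,\dots,n\}^N\to\mathbb R$. The space $\mathbb R^{Nn^N}$ of games carries the Euclidean norm $|\cdot|$ and the standard Gaussian measure $\gamma$. Let $\mathbf 1$ denote a vector of ones. The equilibria $(x_1,\dots,x_N)$ of $u$ are given by the complementarity problem

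$$x_l\ge0,\quad w_l:=\lambda_l\mathbf 1-u_l(\cdot,x_{-l})\ge0,\quad x_l^Tw_l=0,\quad \mathbf 1^Tx_l=1\qquad(l=1,\dots,N),\tag{1.1}$$

which always has a solution [13].

We shall look for equilibria in which only players 1 and 2 mix. A *frame of size $k$* is a triple $e=(S,T,z)$, where $S,T\subset\{1,\dots,n\}$ have $k$ elements and $z=(z_3,\dots,z_N)$ is a profile of pure strategies of the other players. For $N=2$ the entry $z$ is void. Put

$$A^z_{ij}:=u_1(i,j,z),\qquad B^z_{ji}:=u_2(i,j,z),$$

so that in both matrices the rows belong to the player who receives the payoff. The submatrix of $A$ with rows $S$ and columns $T$ is written $A_{S,T}$.

For a $k\times k$ matrix $G$ let $H(G):=U^TG$, where the $k-1$ columns of $U$ form an orthonormal basis of $\mathbf 1^\perp$. The kernel of $H(G)$ consists of the vectors $y$ for which $Gy$ has equal components. Neither this kernel nor the singular values depend on $U$ or on the order of the rows of $G$.

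**1.2. Definition.** The frame $(S,T,z)$ is called *solving* for $u$ if

(1) the kernels of $H(A^z_{S,T})$ and $H(B^z_{T,S})$ are lines, spanned by positive vectors $y\in\mathbb R^T$ and $x\in\mathbb R^S$, respectively;

(2) $(x/\mathbf 1^Tx,\ y/\mathbf 1^Ty,\ z)$ is an equilibrium of $u$.

The semialgebraic set of games without a solving frame of size $k$ is denoted by $Q_k$.

By elimination, a frame can be tested and its equilibrium computed in $O(nk^2)$ operations.

**1.3. Proposition.** *For $N=2$ almost every game has a solving frame.*

*Proof.* Almost surely, for all nonempty $S$ and $T$, the differences of the rows of $A_{S,T}$ span a space of dimension $\min(|S|-1,|T|)$, and the corresponding statement holds for $B_{T,S}$. Let $S,T$ be the supports of an equilibrium. These differences are orthogonal to the strategy of player 2, so $|S|\le|T|$. By symmetry $|S|=|T|$, and both kernels are lines. ∎

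In Sections 2 and 3 the number $n$ is sufficiently large, and $k$ has one of the two values

$$k=5,\qquad k=k^*:=\lceil100\log n/\log\log n\rceil .$$

The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line. Define $\rho>0$ and $\beta$ by

$$\beta=e^{-\rho^2/2}=k\rho/n,\tag{1.4}$$

and put $\Lambda:=3\sqrt{N\log n}$. For both values of $k$ we have

$$\rho^2=(2+o(1))\log n,\qquad \beta=n^{-1+o(1)},\qquad C^k=n^{o(1)}.$$

Let $\varphi$ be the standard normal density and $\Psi$ its upper tail. We use the estimates

$$\varphi(a)/(2a)\le\Psi(a)\le\varphi(a)/a\le e^{-a^2/2}\qquad(a\ge1).\tag{1.5}$$

## 2. Exposed Blocks of a Gaussian Matrix

In this section $A$ is an $n\times n$ matrix with independent standard normal entries. A *block* is a pair $(S,T)$ of $k$-sets of rows and columns. Let

$$Y_T:=\{y\in\mathbb R^T\mid |y|=1,\ y_j>0,\ 0.9<ky_j^2<1.2\ \ (j\in T)\},$$

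regarded as a subset of $\mathbb R^n$.

**2.1. Definition.** The block $(S,T)$ is called *high* if

(1) all $k-1$ singular values of $H(A_{S,T})$ lie in $[1/k,\,10\sqrt k]$;

(2) $A_{S,T}\,y=h\mathbf 1$ for some $y\in Y_T$ and some $h\in(\rho,\rho+1)$.

The vector $y$ is then unique. A row $i$ is called *critical* for the block if $A_{i,T}\,y>0.9\rho$. A high block is called *exposed* if

(3) $A_{i,T}\,y\le\rho-1/\rho$ for all $i\notin S$.

Let $b$ and $p$ be the probabilities that a given block is high and exposed, respectively. Put $\alpha:=\Psi(\rho-1/\rho)$.

**2.2. Proposition.** *We have $\alpha\le2k/n$, $p=b(1-\alpha)^{n-k}\ge e^{-3k}b$, and*

$$c^k\beta^k/\rho\le p\le\beta^k .$$

*Proof.* The bound for $\alpha$ follows from (1.4) and (1.5). The rows outside $S$ are independent of $A_{S,T}$, which gives the relation between $p$ and $b$. It remains to estimate $b$.

The matrix $H=H(A_{S,T})$ is a standard Gaussian $(k-1)\times k$ matrix. Its expected operator norm is at most $2\sqrt k$ (cf. [7]), so the norm exceeds $10\sqrt k$ with probability at most $1/5$. The distance of a row of $H$ from the span of the other rows is the length of a standard normal vector in the plane. It is less than $k^{-1/2}$ with probability at most $1/(2k)$. If this happens for no row, the least singular value is at least $1/k$. Hence (1) has probability at least $3/10$.

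By orthogonal invariance, the kernel of $H$ is a uniformly distributed line, independent of the singular values. It meets $Y_T$ with probability at least $c^k$, since every vector with components in $[1,1.05]$ is a multiple of a point of $Y_T$. Finally, $\mathbf 1^TA_{S,T}/\sqrt k$ is a standard normal vector independent of $H$. Given $H$, the number $\sqrt k\,h$ is therefore standard normal. So $h\in(\rho,\rho+1)$ has a conditional probability between $c\beta^k/(\sqrt k\rho)$ and $\beta^k$. ∎

Two blocks $(S,T)$ and $(S',T')$ have *overlap* $(r,s)$ if $|S\cap S'|=r$ and $|T\cap T'|=s$. For $y\in Y_T$ and $y'\in Y_{T'}$ the Cauchy–Schwarz inequality then gives

$$0\le\langle y,y'\rangle\le\tau_s:=1-0.9(1-s/k).$$

Put $\kappa_s:=(1-\tau_s)/(1+\tau_s)$. Then $\kappa_s\ge0.45(1-s/k)$ for all $s$, and $\kappa_s\ge0.68$ for $s\le k/10$.

**2.3. Proposition.** *Two different blocks with overlap $(r,s)$ are both exposed with probability at most $C^k\beta^{2k-r+r\kappa_s}$.*

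*Proof.* First let $(r,s)=(k-1,k)$. If $(S,T)$ is exposed, the points $A_{i,T}$, $i\in S$, span a simplicial facet of the convex hull of all $n$ points $A_{i,T}\in\mathbb R^k$. This facet has $k$ neighbours. So at most $k$ of the $k(n-k)$ sets $S'$ with $|S\cap S'|=k-1$ yield an exposed block $(S',T)$. By symmetry, the probability in question is at most $p/(n-k)\le\beta^{k+1}$, as asserted.

In all other cases we bound the probability that both blocks are high, using the argument of the Kac–Rice formula. Define

$$\Phi(y,h):=A_{S,T}\,y-h\mathbf 1\qquad\text{on}\quad \Omega:=Y_T\times(\rho,\rho+1),$$

and define $\Phi'$ on $\Omega'$ in the same way for $(S',T')$. If $(S,T)$ is high, $\Phi$ has a zero in $\Omega$. The absolute Jacobian at this zero is $\sqrt k$ times the product of the singular values of $H(A_{S,T})$. It is positive and at most $J:=(10\sqrt k)^k$. Let $V_\varepsilon$ be the volume of a ball of radius $\varepsilon$ in $\mathbb R^k$. The inverse function theorem gives

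$$\liminf_{\varepsilon\to0}V_\varepsilon^{-1}\operatorname{vol}\{(y,h)\in\Omega\mid|\Phi(y,h)|\le\varepsilon\}\ge1/J .$$

By Fatou's lemma, the probability that both blocks are high is at most

$$J^2\liminf_{\varepsilon\to0}\int_{\Omega\times\Omega'}V_\varepsilon^{-2}\,\mathbb P(|\Phi|\le\varepsilon,\ |\Phi'|\le\varepsilon).\tag{i}$$

Fix a point $(y,h,y',h')$ of $\Omega\times\Omega'$ and put $t=\langle y,y'\rangle$. Outside a null set we have $t<1$. Different rows of $A$ are independent, and the event in (i) requires all the variables $A_{i,T}\,y$ $(i\in S)$ and $A_{i,T'}\,y'$ $(i\in S')$ to be at least $\rho-\varepsilon$. Each of the $2(k-r)$ rows belonging to only one of $S,S'$ contributes a density of at most $\exp(-(\rho-\varepsilon)^2/2)$. Each common row contributes, at a point $(a,a')$, the density

$$\frac1{2\pi\sqrt{1-t^2}}\exp\Big(-\frac{(a+a')^2}{4(1+t)}-\frac{(a-a')^2}{4(1-t)}\Big)\le\frac1{\sqrt{1-t^2}}\exp\Big(-\frac{(\rho-\varepsilon)^2}{1+\tau_s}\Big).$$

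Since $2/(1+\tau_s)=1+\kappa_s$, the expression (i) is at most

$$J^2\beta^{2k-r+r\kappa_s}\int_{Y_T\times Y_{T'}}(1-t^2)^{-r/2}\,dy\,dy'.\tag{ii}$$

Here $(1-t^2)^{-r/2}\le2k(1-t^2)^{-(k-2)/2}$. This is clear for $r\le k-2$. For $r\ge k-1$ we have $s<k$, and it follows from $1-t^2\ge0.9/k$.

For fixed $y$, the number $t$ is the scalar product of $y'$ with a vector in $\mathbb R^{T'}$ of length at most 1. A coordinate of a uniform unit vector in $\mathbb R^k$ has a density of at most $\sqrt k(1-a^2)^{(k-3)/2}$ at $a\in(-1,1)$. So the mean of $(1-t^2)^{-(k-2)/2}$ over the whole unit sphere of $\mathbb R^{T'}$ is at most $\pi\sqrt k$. The area of that sphere is at most $(C/\sqrt k)^k$. Inserting these bounds in (ii) proves the proposition. ∎

For the smallest overlap we need more precise information.

**2.4. Proposition.** *Let $k=k^*$, and let two blocks have overlap $(0,1)$.*

(1) *They are both exposed with probability at most $(1+n^{-1/3})p^2$.*

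(2) *The probability that both are high, that some row is critical for both, and that all $|A_{ij}|\le\Lambda$, is at most $n^{-1/2}p^2$.*

*Proof.* The submatrices $A_{S,T}$ and $A_{S',T'}$ are independent, so both blocks are high with probability $b^2$. Condition on such submatrices. For $i\notin S\cup S'$ the variables $\xi_i=A_{i,T}\,y$ and $\xi_i'=A_{i,T'}\,y'$ are standard normal with correlation $t\le1.2/k=o(1)$. For $a\ge1$ we have

$$\mathbb P(\xi_i>a,\ \xi_i'>a)\le\mathbb P(\xi_i+\xi_i'>2a)\le e^{-a^2/(1+t)}.\tag{i}$$

(1) For $a=\rho-1/\rho$ the left side of (i) is a number $\alpha'\le n^{-2+o(1)}$. The probability in question is at most

$$b^2(1-2\alpha+\alpha')^{n-2k}\le p^2(1-\alpha)^{-2k}(1+2\alpha')^n\le(1+n^{-1/3})p^2 .$$

(2) By (i), a given row outside $S\cup S'$ is critical for both blocks with probability at most $n^{-1.62+o(1)}$. Now let $i\in S$ and $T\cap T'=\{j\}$. We may suppose that $|A_{ij}|\le\Lambda$, so that $|A_{ij}y_j'|\le0.1\rho$. The remaining part of $A_{i,T'}\,y'$ is a centered normal variable of variance at most 1, independent of the two submatrices. Hence $i$ is critical for $(S',T')$ with probability at most $\Psi(0.8\rho)\le n^{-0.64+o(1)}$. The same argument applies to $i\in S'$. Summing over the rows gives the bound $n^{-0.6}b^2$, and $b^2\le e^{6k}p^2=n^{o(1)}p^2$. ∎

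Let $B$ be an independent copy of $A$. Call $(S,T)$ *matched* if $(S,T)$ is exposed in $A$ and $(T,S)$ is exposed in $B$. By Proposition 2.2 and (1.4), the expected number of matched blocks is

$$\mu:=\binom nk^2p^2\ge c^k\rho^{2k-2}.$$

Let $\mu^2\Delta_{r,s}$ be the expected number of ordered pairs of matched blocks with overlap $(r,s)$. Then $\Delta_{k,k}=1/\mu$. Blocks with overlap $(0,0)$ are matched independently, so $\Delta_{0,0}\le1$.

**2.5. Corollary.** *For $k=5$ we have $\sum_{r+s\ge1}\Delta_{r,s}\le C\rho^{-8}$. For $k=k^*$ we have*

$$\sum_{r+s\ge1}\Delta_{r,s}\le n^{-2/3},\qquad\sum_{r+s\ge2}\Delta_{r,s}\le n^{-4/3}.$$

*Proof.* For fixed $S$, the proportion of sets $S'$ with $|S\cap S'|=r$ is at most $\binom kr(k/n)^r\le2^k(\beta/\rho)^r$. Apply Proposition 2.3 to $A$, and to $B$ with $r$ and $s$ interchanged. After division by $p^4$, Proposition 2.2 gives

$$\Delta_{r,s}\le C^k\rho^{4-r-s}\beta^{r\kappa_s+s\kappa_r}.\tag{i}$$

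By the bound for $\mu$, this also holds for $r=s=k$.

Let $k=5$. Unless $(r,s)$ is $(0,0)$ or $(k,k)$, we have $r(k-s)+s(k-r)\ge k$. In these cases (i) is at most $n^{-0.45+o(1)}$. Moreover $\Delta_{k,k}\le C\rho^{-8}$.

Let $k=k^*$. Then $\rho^{k/10}\ge n^5$, so (i) is at most $n^{-4}$ if $r$ or $s$ exceeds $k/10$. Otherwise it is at most $n^{o(1)}\beta^{0.68(r+s)}$. There are only $n^{o(1)}$ terms, and both assertions follow. ∎

## 3. Paths of Equilibria without Pivots

We return to games. Suppose that $(S,T)$ is matched for the matrices $A^z,B^z$, with associated unit vectors $y\in Y_T$ and $x\in Y_S$. For a player $l\ge3$ and a pure strategy $a$ put

$$\xi_l(a):=\sum_{i\in S,\ j\in T}x_iy_j\,u_l(i,j,z_{-l},a),$$

where $(z_{-l},a)$ is $z$ with $z_l$ replaced by $a$.

**3.1. Definition.** The frame $e=(S,T,z)$ is called *firm* if $(S,T)$ is matched for $A^z,B^z$ and

$$\xi_l(z_l)\ge\xi_l(a)+1/\rho\qquad(l\ge3,\ a\ne z_l).$$

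Its set $D(e)$ of *relevant coordinates* consists of the positions of the payoffs

$$u_1(i,j,z)\ \ (j\in T),\qquad u_2(i,j,z)\ \ (i\in S),\qquad u_l(i,j,z_{-l},a)\ \ (l\ge3,\ i\in S,\ j\in T),$$

where the unrestricted indices are arbitrary. The set $D^*(e)$ of *critical coordinates* is obtained from $D(e)$ by deleting the positions in the noncritical rows of $A^z$ and of $B^z$.

Call a game *bounded* if all its payoffs have absolute value at most $\Lambda$. By (1.5), this fails with probability at most $2Nn^{-3.5N}$. Write $v_D$ for the restriction of a vector $v$ to a set $D$ of coordinates, and put

$$\delta:=1/(16k^2\Lambda\rho).$$

**3.2. Proposition.** *Let $e$ be a firm frame of a bounded game $u$. If*

$$|v_{D^*(e)}|\le\delta\qquad\text{and}\qquad|v_{D(e)}|\le\rho/20,$$

*then $e$ is solving for every game $u+tv$, $0\le t\le1$.*

*Proof.* The hypothesis passes from $v$ to $tv$, so let $t=1$. Write $A$ for $A^z$ and $A+V$ for the corresponding matrix of $u+v$. The rows in $S$ are critical. Hence $\tilde H:=H((A+V)_{S,T})$ has least singular value at least $1/k-\delta\ge1/(2k)$, and its kernel is a line. Let $\tilde y$ be the orthogonal projection of $y$ onto this line. Then $|\tilde y|\le1$ and

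$$|\tilde y-y|\le2k|\tilde Hy|\le2k\delta .$$

In particular $\tilde y$ is positive. For every row $i$,

$$|(A+V)_{i,T}\,\tilde y-A_{i,T}\,y|\le2k^{3/2}\Lambda\delta+|V_{i,T}|\le\frac1{8\rho}+|V_{i,T}|.$$

Against $\tilde y$ the rows in $S$ therefore have a common payoff of at least $\rho-1/(4\rho)$. The other critical rows have payoffs of at most $\rho-3/(4\rho)$, and the noncritical rows have payoffs of at most $0.95\rho+1/(8\rho)$. Thus $S$ is the set of best replies to $\tilde y$. In the same way we obtain a positive vector $\tilde x$ whose set of best replies is $T$.

For $l\ge3$, passing from $u,x,y$ to $u+v,\tilde x,\tilde y$ changes each $\xi_l(a)$ by at most $k\Lambda\cdot4k\delta+\delta\le3/(8\rho)$. So $z_l$ remains the unique best reply. Scaling $\tilde x$ and $\tilde y$ to probability vectors does not change any best replies. ∎

The equilibria obtained for $0\le t\le1$ form a smooth arc on which the supports do not change. In the language of [12] this is a channel without inner nodes. Our task is to find enough firm frames for one of them to satisfy the hypothesis of Proposition 3.2, whatever the direction of $v$. We first use frames with disjoint sets $D(e)$.

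**3.3. Proposition.** *Let $k=5$ and $R=c\log n$ with $c$ sufficiently small, or let $k=k^*$, $N\ge3$, and $R=n^{0.65}$. Then the games at distance at least $R$ from $Q_k$ have measure at least $n^{-N}/2$.*

*Proof.* Put $m=N-2$. Given $u_1$ and $u_2$, the numbers $\xi_l(a)$ belonging to a matched block are independent and standard normal. Let $q$ be the probability that the inequalities of Definition 3.1 hold for one player $l$. By symmetry $q\le1/n$. Define $a_0$ by $\Psi(a_0)=1/n$. Then $1\le a_0\le2\rho$, and (1.5) gives

$$q\ge\Psi(a_0+1/\rho)(1-1/n)^{n-1}\ge c/n .$$

So the number $X$ of firm frames satisfies $\mathbb EX=\mu(nq)^m\ge c\mu$.

Let $Z$ be the number of ordered pairs $e=(S,T,z)$, $e'=(S',T',z')$ of firm frames with $D(e)\cap D(e')\ne\varnothing$, including the pairs with $e=e'$. Let $(r,s)$ be the overlap of their blocks.

First consider $z=z'$. Then $r+s\ge1$. Given $u_1,u_2$, the conditions on the players $l\ge3$ hold for both frames with probability at most $q^m$. If $r=0$ or $s=0$, they involve disjoint sets of payoffs, and the probability is $q^{2m}$. These pairs therefore contribute to $\mathbb EZ$ at most

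$$\mu^2\Big(\sum_{r,s\ge1}\Delta_{r,s}+n^{-m}\sum_{r+s\ge1}\Delta_{r,s}\Big).$$

Now consider $z\ne z'$. Then $r,s\ge1$, and $z,z'$ differ for exactly one player $l$. The two blocks are matched independently. For each player other than $1,2,l$ the two conditions are conditionally independent, and they hold together with probability $q^2\le n^{-2}$. For player $l$, the strategies $z_l\ne z_l'$ must be the unique maximizers of $\xi_l$ and $\xi_l'$, respectively. By symmetry among the strategies of $l$, this has conditional probability at most $1/(n(n-1))$. The proportion of pairs of blocks with $r,s\ge1$ is at most $k^4/n^2$. These pairs therefore contribute at most $2\mu^2k^4/n^2$.

By Corollary 2.5 we conclude that $\mathbb EZ\le\theta(\mathbb EX)^2$, where $\theta=C\rho^{-8}$ in the first case of the proposition and $\theta=Cn^{-4/3}$ in the second.

Let $M$ be the largest number of firm frames with pairwise disjoint sets $D(e)$. A graph with degrees $d_i$ has an independent set of size at least $\sum_i1/(d_i+1)$ (cf. [1]). Hence $X^2\le MZ$, and the Cauchy–Schwarz inequality gives $\mathbb EM\ge1/\theta$. As $M\le n^N$, we have $M\ge1/(2\theta)$ with probability at least $n^{-N}$. With probability at least $n^{-N}/2$ this holds and $u$ is bounded.

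Let $u$ be such a game, and let $u+v\in Q_k$. By Proposition 3.2, $|v_{D(e)}|>\delta$ for each of the $M$ frames. Thus $|v|^2\ge\delta^2/(2\theta)$. This is at least $c\log^2n$ in the first case and at least $n^{4/3-o(1)}$ in the second. ∎

For $N=2$ we need a distance of larger order than $\sqrt n$. Disjoint frames cannot provide it, since there are at most $n/k$ of them. We therefore allow the sets $D(e)$ to overlap and use the much larger tolerance of the noncritical coordinates.

**3.4. Theorem.** *Let $N=2$. There is a constant $c>0$ such that, with probability tending to 1, the game $u$ has the following property. For every $v$ with $|v|^2\le cn\log\log n$, some frame of size $k^*$ is solving for all the games $u+tv$, $0\le t\le1$.*

*Proof.* Let $k=k^*$. The firm frames are now the matched blocks. By Corollary 2.5 their number has mean $\mu$ and variance at most $n^{-2/3}\mu^2$. So with probability tending to 1 the game is bounded and has at least $\mu/2$ firm frames. We discard two kinds of them.

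Let $X_j$ be the number of firm frames with $j\in T$. Its mean is $\mu_1:=\mu k/n$. For two frames with overlap $(0,1)$ the conditions on $B$ are independent. By Proposition 2.4(1), such pairs contribute at most $(1+n^{-1/3})\mu_1^2$ to $\mathbb EX_j^2$. All other pairs counted by $X_j^2$ have $r+s\ge2$. By Corollary 2.5 and symmetry in $j$, they contribute at most $(k/n)\mu^2n^{-4/3}\le n^{-1/3}\mu_1^2$. Thus $\operatorname{Var}X_j\le2n^{-1/3}\mu_1^2$.

If $X_j>2\mu_1$, then $X_j\le2(X_j-\mu_1)^2/\mu_1$. Hence

$$\mathbb E[X_j;\ X_j>2\mu_1]\le4n^{-1/3}\mu_1 .$$

Discard all frames whose set $T$ contains some $j$ with $X_j>2\mu_1$, and proceed in the same way with the sets $S$. The expected number of discarded frames is at most $8kn^{-1/3}\mu=o(\mu)$.

Say that two firm frames *clash* if their sets $D^*$ intersect. Frames with overlap $(0,0)$ do not clash. Frames with overlap $(0,1)$ clash only if some row of $A$ is critical for both, and the proportion of pairs with this overlap is at most $k^2/n$. The overlap $(1,0)$ is symmetric. By Proposition 2.4(2) and Corollary 2.5, the expected number of clashing ordered pairs, counted in bounded games only, is at most

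$$\mu^2\big(2k^2n^{-3/2}+n^{-4/3}\big)\le2\mu^2n^{-4/3}.$$

Discard all frames that clash with more than $\mu n^{-7/6}$ firm frames. Their expected number in bounded games is at most $2\mu n^{-1/6}=o(\mu)$.

By Markov's inequality, with probability tending to 1 the game is bounded and a family $\mathscr F$ of at least $\mu/4$ firm frames remains. By construction, each coordinate belongs to $D(e)$ for at most $2\mu k/n$ frames $e\in\mathscr F$, and to $D^*(e)$ for at most $\mu n^{-7/6}$ of them.

Suppose that $v$ violates the hypothesis of Proposition 3.2 for every $e\in\mathscr F$. Then

$$\frac\mu4\le\sum_{e\in\mathscr F}\Big(\frac{|v_{D^*(e)}|^2}{\delta^2}+\frac{400\,|v_{D(e)}|^2}{\rho^2}\Big)\le\mu|v|^2\Big(\frac1{\delta^2n^{7/6}}+\frac{800k}{n\rho^2}\Big).$$

Since $1/\delta$ is bounded by a power of $\log n$, the second term in the last bracket dominates. It is at most $C/(n\log\log n)$. Hence $|v|^2>cn\log\log n$ for a suitable $c>0$, which proves the theorem. ∎

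## 4. The Expected Cost of Finding an Equilibrium

The distances obtained in Section 3 are turned into probabilities by Gaussian concentration. We use the following form [10]. For a Borel set $Q$ of positive standard Gaussian measure, in any dimension,

$$\int\exp\big(\operatorname{dist}(u,Q)^2/4\big)\,d\gamma(u)\le1/\gamma(Q).\tag{4.1}$$

**4.2. Theorem.** *Let $N\ge2$ be fixed. There is a constant $c>0$ such that for all sufficiently large $n$*

(1) $\gamma(Q_5)\le\exp(-c\log^2n)$;

(2) $\gamma(Q_{k^*})\le\exp(-cn\log\log n)$ *if $N=2$;*

(3) $\gamma(Q_{k^*})\le\exp(-n^{5/4})$ *if $N\ge3$.*

*Proof.* If a set $P$ has distance at least $R$ from $Q_k$, then (4.1) gives $\gamma(Q_k)\le e^{-R^2/4}/\gamma(P)$. Assertions (1) and (3) now follow from Proposition 3.3, and (2) follows from Theorem 3.4. ∎

We count arithmetic operations and comparisons of real numbers at unit cost. For games without any solving frame we use the following result [3, Theorem 13.22]. Given $s$ real polynomials of degree at most $d$ in $m$ variables, one can compute a point of every realizable sign condition, together with the signs at these points, in $s^{m+1}d^{O(m)}$ operations. The points are described exactly, by rational functions of a specified real root of a univariate polynomial. Applied to (1.1) with $N$ fixed, this procedure finds an equilibrium of any game in $\exp(O(n\log n))$ operations.

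**4.3. Definition.** The *search by size* tests all frames of size $1$, then all frames of size $2$, and so on up to size $n$. It stops at the first solving frame and returns its equilibrium. If no frame is solving, it solves (1.1) by the algebraic procedure just described.

**4.4. Theorem.** *Let $N\ge2$ be fixed. The search by size finds an exact equilibrium of every $N$-person game with $n$ strategies for each player. If the payoffs are independent standard normal variables, its number $W$ of operations satisfies*

$$\mathbb E\,W^m=O\big(n^{m(N+9)}\big)$$

*for every fixed $m\ge1$, with a constant depending only on $N$ and $m$. In particular $\mathbb EW=O(n^{N+9})$. For $N=2$ the algebraic procedure is almost surely not used.*

*Proof.* The algorithm is correct by construction, and the last assertion is Proposition 1.3. There are $\binom nk^2n^{N-2}$ frames of size $k$, and each test takes $O(nk^2)$ operations. Hence $W=O(n^{N+9})$ outside $Q_5$, and

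$$W\le\exp(C\log^2n/\log\log n)$$

outside $Q_{k^*}$. Almost surely $W\le W_{\max}$, where $W_{\max}=Cn^34^n$ for $N=2$ and $W_{\max}=\exp(Cn\log n)$ for $N\ge3$. Consequently, for large $n$,

$$\mathbb EW^m\le\big(Cn^{N+9}\big)^m+\gamma(Q_5)\exp\Big(\frac{Cm\log^2n}{\log\log n}\Big)+\gamma(Q_{k^*})\,W_{\max}^m .$$

By Theorem 4.2 the second and third terms tend to 0. ∎

For two players the result carries over to computations with bits. Round all payoffs to multiples of $2^{-L}$, where $2^L\ge n$. This moves the game by at most 1, and the proof of Theorem 4.2 gives the same bounds, with a smaller $c$, for the games within distance 1 of $Q_5$ and $Q_{k^*}$. Replace the algebraic procedure by the solution of one linear program for each of the fewer than $4^n$ pairs of supports. The length of the rounded input has moments polynomial in $n$ and $L$. By the Cauchy–Schwarz inequality, an exact equilibrium of the rounded game is therefore found in expected time polynomial in $n$ and $L$.

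The size $k^*$ has to meet two demands. Corollary 2.5 needs $\rho^k$ to exceed a power of $n$, while Theorem 3.4 needs $k=o(\rho^2)$. For two players this leaves only the factor $\log\log n$, so the constant obtained in Theorem 4.4 is very large and the result is an asymptotic one. The proof uses the normal distribution both in counting blocks and in (4.1). It does not cover uniformly distributed payoffs, strategy sets of different sizes, or a growing number of players, and it gives no bound on the length of Lemke–Howson paths.
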